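# Cost based Arc Consistency for Global Cardinality Constraints without Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global cardinality constraint with costs (costgcc) bounds the number of occurrences of each value and puts an upper bound on the total cost of an assignment. Régin showed that, given an assignment of minimum cost, a consistent costgcc can be made arc consistent in the time of one shortest path search per assigned value. His proof rests on the theory of minimum cost flows. We give a short, self-contained proof that uses neither flows nor linear programming. After some filler variables have been added, all assignments are permutations of one another, and the filtering rule is read off the cycles of a permutation. If the given assignment uses $k$ distinct values, the filtering reduces in linear time to computing the distances in a graph with $k+1$ nodes. We also recover the bounds for checking consistency, from scratch and after deletions of values.

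**Keywords:** Global constraint, cardinality constraints with costs, arc consistency, filtering algorithm, permutation, shortest path

## 1. Introduction

A constraint solver prunes its search by deleting values that belong to no solution of some constraint. Deleting all such values is called achieving arc consistency. A global cardinality constraint (gcc) prescribes an interval for the number of occurrences of each value. A costgcc also charges a cost for each choice of a value and limits the total.

Consider three jobs $x,y,z$ and three machines. Machine A must receive one or two jobs, B exactly one, and E at most one. Job $x$ costs 1 on A or 4 on B, job $y$ costs 1 on A or 2 on E, and job $z$ costs 3 on A or 1 on B. The possible assignments are AAB, AEB, BAA and BEA, with costs 3, 4, 8 and 9. With a budget of 6, the pairs $(x,\mathrm B)$ and $(z,\mathrm A)$ must be deleted, although neither the gcc nor the budget excludes them alone.

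Caseau and Laburthe [3] studied weighted matchings as constraints. Régin treated the gcc in [11] and the costgcc in [12]. The main result of [12] characterizes the inconsistent values by shortest paths (Proposition 4 and Corollaries 2–4) and removes them in time $O(|\Delta|\,S(m,n+d,\gamma))$ (Property 5). Here the constraint is consistent, an optimal assignment is given, $\Delta$ is the set of values it uses, and $S$ is the time of one shortest path search. Sellmann [15] treated the weighted alldiff constraint, and Schmied and Régin [14] showed how to avoid many of the searches in practice.

The proofs we know for the costgcc use one of two theories. Régin builds a network with lower and upper capacities, applies the gcc filtering algorithm, and quotes from [10] the theorem that augmenting along a shortest residual path preserves optimality. The related arguments in [7, 8] also quote theorems on minimum cost flows. Claus et al. [4] treat a wider class of constraints, using strong duality and the integrality of a polytope.

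Our proof replaces these tools by one observation. In the example, add a variable that takes either A or a blank $s$, and another that takes either E or $s$. Use them to fill every machine to its upper bound. The four assignments become

$$\mathrm{AAB}\,s\mathrm E,\qquad \mathrm{AEB}\,\mathrm As,\qquad \mathrm{BAA}\,s\mathrm E,\qquad \mathrm{BEA}\,\mathrm As,$$

which are anagrams of one another. Any two assignments now differ by a permutation, and no capacity remains to be checked.

The theorem and the filtering rule are Régin's, and our ingredients are classical. The fillers are unit slack variables, like the dummy rows of a rectangular assignment problem. Comparing assignments along the cycles of a permutation is the idea behind cyclical monotonicity [13] and envy graphs [6]. The removal of negative lengths comes from [5, 9]. Searching on only the small side of a bipartite graph is known from unbalanced transportation problems [2]. Our contribution is to combine them into a direct proof, which also gives a sharper time bound.

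Sections 2 and 3 fix the notation and recall how to handle negative lengths. Section 4 introduces the fillers, and Section 5 proves the theorem. Section 6 contains complements, including the computation of the optimal assignment.

## 2. CSP

Let $X$ be a set of $n\ge1$ variables. Each $x\in X$ has a **domain** $D(x)$, contained in a set $V$ of $d$ values. A **solution** of a constraint $C$ on $X$ gives each variable a value of its domain, in a way that $C$ allows. The constraint is **consistent** if it has a solution. A pair $(y,a)$ is **consistent with** $C$ if some solution gives $a$ to $y$.

To **achieve arc consistency** is to delete all inconsistent pairs from the domains. These deletions destroy no solution, so one pass is enough.

### 2.1. Global cardinality constraints with costs

Each $a\in V$ has integer bounds $0\le l_a\le u_a$. We assume $u_a\ge1$, since values with $u_a=0$ can be discarded in linear time. Each pair $(x,a)$ with $a\in D(x)$ has an integer cost $c(x,a)$, of either sign. We write $\#(a,\sigma)$ for the number of variables of $X$ to which a map $\sigma$ gives the value $a$.

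**Definition 1** *An* **assignment** *is a map $\sigma$ with $\sigma(x)\in D(x)$ for all $x\in X$ and $l_a\le\#(a,\sigma)\le u_a$ for all $a\in V$. Its cost is $c(\sigma)=\sum_x c(x,\sigma(x))$, and it is* **optimal** *if this cost is minimum. The solutions of $costgcc(X,l,u,c,H)$ are the assignments of cost at most $H$.*

We measure the input by $m=\sum_x|D(x)|+n+d+1$, the number of arcs in the network of [12]. Let $\gamma$ be the largest absolute value of a cost, or 1 if all costs are zero.

## 3. Shortest paths

### 3.1. Preliminaries

Graphs are directed and may have loops and parallel arcs. Each arc has a length $w$. A **cycle** is a closed walk that repeats no node, and a loop counts as a cycle. If no cycle has negative length, then removing cycles from a walk never lengthens it. In that case closed walks have nonnegative length, and shortest walks can be chosen to be simple paths. We write $\operatorname{dist}(i,j)$ for the least length of a walk from $i$ to $j$, or $+\infty$ if there is none.

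A **search** computes the distances from one node when all lengths are nonnegative. We write $S(\mu,\nu,\gamma)$ for its time on $\mu$ arcs and $\nu$ nodes. This bound is nondecreasing and at least $\mu+\nu$. As in [12], searches are run on reduced lengths while $\gamma$ refers to the input costs; Section 6.3 explains why this is harmless. Dijkstra's algorithm with a Fibonacci heap gives $S=O(\mu+\nu\log\nu)$ whatever the lengths [1].

### 3.2. Working with nonnegative lengths

A **potential** is a function $p$ on the nodes such that every arc $i\to j$ has nonnegative **reduced length** $\bar w=w+p(i)-p(j)$. The next lemma is Johnson's method [9].

**Lemma 1** *In a graph with $\nu$ nodes, $\mu$ arcs and no negative cycle, $\nu-1$ passes over the arcs produce a potential. After that, the distances from any node are given by one search.*

**proof:** Start with $p=0$. In each pass, set $p(j)\leftarrow\min(p(j),\,p(i)+w)$ for every arc $i\to j$. After $h$ passes, $p(j)$ is the length of some walk ending at $j$, and no walk of at most $h$ arcs ending at $j$ is shorter. So in the end $p(j)$ is the least length of any walk ending at $j$, which gives $p(j)\le p(i)+w$. Passing to reduced lengths adds the same amount $p(i)-p(j)$ to every walk from $i$ to $j$. $\odot$

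## 4. Consistency for a costgcc

**Definition 2** *Let $s$ be a new value. For each $a\in V$, add $u_a-l_a$ new variables, the* **fillers** *of $a$, with domain $\{a,s\}$ and zero costs. Let $X^+$ be the enlarged set of variables. A* **full assignment** *gives every variable of $X^+$ a value of its domain, so that each $a\in V$ occurs exactly $u_a$ times.*

The fillers serve only in the proofs. The algorithms never create them.

**Lemma 2** *The assignments are exactly the restrictions to $X$ of the full assignments. For any two full assignments $\sigma$ and $\tau$, there is a permutation $\pi$ of $X^+$ with $\sigma(\pi(x))=\tau(x)$ for all $x$.*

**proof:** The fillers of $a$ can supply any number of occurrences of $a$ from 0 to $u_a-l_a$. So they can bring the total to $u_a$ exactly when $X$ supplies between $l_a$ and $u_a$. Two full assignments use each value of $V$ equally often, and therefore also use $s$ equally often. $\odot$

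Fillers cost nothing. Hence a costgcc is consistent if and only if it has a full assignment of cost at most $H$, and $(y,a)$ is consistent if and only if one such full assignment gives $a$ to $y$.

## 5. Arc consistency for a costgcc

**Definition 3** *The* **exchange graph** *$G(\tau)$ of a full assignment $\tau$ has node set $V\cup\{s\}$. For each $x\in X^+$ and $a\in D(x)$, it has an arc $e(x,a)$ from $a$ to $\tau(x)$, of length*
$$w(x,a)=c(x,a)-c(x,\tau(x)).$$

The arc $e(x,a)$ stands for "$x$ takes $a$ and releases $\tau(x)$".

**Proposition 1** *Let $\tau$ be an optimal full assignment. Then $G(\tau)$ has no negative cycle. For $y\in X$, $a\in D(y)$ and $b=\tau(y)$, the least cost of a full assignment giving $a$ to $y$ is*
$$c(\tau)+w(y,a)+\operatorname{dist}(b,a), \tag{1}$$
*where $+\infty$ means that there is none.*

**proof:** Take a cycle of $G(\tau)$. Its arcs have distinct heads, so they belong to distinct variables. *Rotate* along it: for each of its arcs $e(x,v)$, give $v$ to $x$. Each value on the cycle is taken once and released once, so the result is a full assignment. Its cost is $c(\tau)$ plus the length of the cycle. Since $\tau$ is optimal, no cycle is negative. If $\operatorname{dist}(b,a)$ is finite, a simple shortest path from $b$ to $a$ forms a cycle with $e(y,a)$, and rotating along this cycle attains (1).

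Conversely, let $\sigma$ be a full assignment with $\sigma(y)=a$, and take $\pi$ from Lemma 2. Associate with each $x\in X^+$ the arc $e(x,\sigma(x))$. The lengths of these arcs add up to $c(\sigma)-c(\tau)$. The arc of $x$ ends at $\tau(x)=\sigma(\pi(x))$, where the arc of $\pi(x)$ begins. So each cycle of $\pi$ traces a closed walk. The cycle containing $y$ traces $e(y,a)$ followed by a walk from $b$ to $a$, and the other closed walks have nonnegative length. Hence $c(\sigma)$ is at least (1). $\odot$

With Lemma 2, this is the filtering rule.

**Corollary 1** *In the setting of Proposition 1, $(y,a)$ is inconsistent with $costgcc(X,l,u,c,H)$ if and only if*
$$\operatorname{dist}(b,a)>H-c(\tau)-c(y,a)+c(y,b).$$

It remains to compute the distances. Let $\Delta=\tau(X)$, so that $|\Delta|\le\min(n,d)$. Put $[a]=a$ for $a\in\Delta$, and $[a]=s$ otherwise.

```
ARCCONSISTENCY(C, τ)        // τ is an optimal assignment of X
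  K ← the graph on Δ ∪ {s} with no arcs
  for each x ∈ X and a ∈ D(x) − {τ(x)} do
      add an arc [a] → τ(x) of length w(x,a)
  for each b ∈ Δ do
      if #(b,τ) < u_b then add an arc s → b of length 0
      if #(b,τ) > l_b then add an arc b → s of length 0
  among parallel arcs, keep only a shortest one
  compute dist_K(b, ·) for all b ∈ Δ by Lemma 1
  for each y ∈ X and a ∈ D(y) do
      if c(τ) + w(y,a) + dist_K(τ(y), [a]) > H then delete a from D(y)
```

*Algorithm 1.* Filtering a costgcc on a graph with $|\Delta|+1$ nodes.

**Theorem 1** *Let $C$ be a consistent costgcc, given with an optimal assignment $\tau$. Let $\Delta=\tau(X)$ and $m'=\min(m,|\Delta|^2+|\Delta|)$. Algorithm 1 achieves arc consistency for $C$ in time*
$$O\big(m+|\Delta|\,S(m',|\Delta|+1,\gamma)\big),$$
*and hence in time $O(|\Delta|\,S(m,n+d,\gamma))$.*

**proof:** Extend $\tau$ to a full assignment. Among the fillers of $a$, exactly $u_a-\#(a,\tau)$ take $a$, and $\#(a,\tau)-l_a$ take $s$. Apart from loops, the former give arcs $s\to a$ and the latter give arcs $a\to s$, all of length 0. So $K$ is $G(\tau)$ with the values outside $\Delta$ merged into $s$, and with loops of length 0 and redundant parallel arcs dropped.

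A value $a\in V\setminus\Delta$ is taken only by fillers, and by at least one. It can therefore be entered from $s$ at length 0, and from no other node. Hence $\operatorname{dist}(b,a)=\operatorname{dist}(b,s)$ for $b\in\Delta$, and merging $a$ into $s$ only shortcuts this step of length 0. Thus $K$ has no negative cycle and $\operatorname{dist}(b,a)=\operatorname{dist}_K(b,[a])$. By Corollary 1, the algorithm deletes exactly the inconsistent pairs.

Building $K$, with a bucket sort to group parallel arcs, takes time $O(m)$, as do the final tests. The graph $K$ has $|\Delta|+1\le n+d$ nodes and at most $m'$ arcs. Lemma 1 makes $|\Delta|$ passes over these arcs, followed by $|\Delta|$ searches. $\odot$

In particular, the array implementation of Dijkstra's algorithm gives time $O(m+|\Delta|^3)$, which is linear when $|\Delta|^3\le m$.

## 6. Discussion

### 6.1. The statement in terms of flows

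An integral feasible flow $f$ in the network of [12] is an assignment $\tau$ in other notation: $f_{ax}=1$ means $\tau(x)=a$, and the costs agree. So Theorem 1 contains Property 5 of [12].

The residual graph of $f$ has the following arcs:

- $a\to x$, of length $c(x,a)$, for $a\in D(x)\setminus\{\tau(x)\}$;
- $x\to\tau(x)$, of length $-c(x,\tau(x))$;
- $s\to a$ if $\#(a,\tau)<u_a$, and $a\to s$ if $\#(a,\tau)>l_a$, both of length 0.

Bypassing the variable nodes gives $G(\tau)$, up to loops and repeated arcs. Distances between values therefore agree, and our Corollary 1 is Corollary 3 of [12]. The condition $f_{ay}=0$ stated there is automatic, because our inequality fails for $a=b$ when $C$ is consistent.

The only arc leaving $y$ goes to $b$. Adding its length to both sides gives Proposition 4 and Corollary 2 of [12]. Any potential cancels around a closed walk, which gives the reduced cost form, Corollary 4.

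### 6.2. Computing and maintaining an optimal assignment

Like Régin's statement, Theorem 1 takes $\tau$ as given. No flow theory is needed to find it either. The update below is the usual one of the Hungarian method [5].

A function $p$ is a potential on $G(\tau)$ exactly when, for every $x\in X^+$, the value $\tau(x)$ minimizes $c(x,\cdot)+p(\cdot)$ over $D(x)$. Then $\tau$ is optimal, because by Lemma 2 the sum $\sum_x p(\sigma(x))$ is the same for all full assignments $\sigma$.

**Proposition 2** *Let $\tau$ be a full assignment, given with a potential $p$ on $G(\tau)$. Suppose that the cost of one pair $(y,b)$ with $y\in X$ is raised, where raising it to $+\infty$ means deleting the pair. In time $O(S(m,n+d,\gamma))$ we can find a full assignment and a potential for the new costs, or establish that no assignment remains.*

**proof:** If $b\ne\tau(y)$, keep $\tau$ and $p$. Otherwise, compute the reduced distance $r(v)$ from $b$ to every node $v$ of $G(\tau)$, under the old costs. This takes one search: without loops and repeated filler arcs, $G(\tau)$ has at most $m$ arcs, and the fillers are described by the counts $\#(a,\tau)$. With $c'$ denoting the new costs, put
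$$g(a)=c'(y,a)+p(a)-c(y,b)-p(b)\ \ge 0,\qquad T=\min_{a\in D(y)}\big(g(a)+r(a)\big).$$
If $T=+\infty$, then $(y,b)$ has been deleted and no other value of $y$ is reachable from $b$. By Proposition 1, no assignment remains.

Otherwise let $a^*$ attain the minimum, and let $P$ be a simple shortest path from $b$ to $a^*$. Rotate along $P$ and $e(y,a^*)$ to obtain $\tau'$. Put $r'=\min(r,T)$ and $p'=p+r'$.

Every arc $i\to j$ of $G(\tau)$ satisfies $r(j)\le r(i)+\bar w$ with $\bar w\ge0$, and hence $r'(j)\le r'(i)+\bar w$. Equality holds along $P$, where $r\le r(a^*)\le T$. So for $x\ne y$, the value $\tau(x)$ minimizes $c(x,\cdot)+p'(\cdot)$, and so does $\tau'(x)$. For $y$, every $a\in D(y)$ satisfies
$$g(a)+r'(a)\ge T=g(a^*)+r'(a^*),$$
so $a^*$ minimizes $c'(y,\cdot)+p'(\cdot)$. Thus $p'$ is a potential on $G(\tau')$. $\odot$

**Corollary 2** *The consistency of a costgcc can be decided in time $O(n\,S(m,n+d,\gamma))$. If there is an assignment, this yields an optimal one together with a potential. Given these, consistency after $k$ deletions can be decided in time $O(k\,S(m,n+d,\gamma))$.*

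**proof:** There is no assignment unless $\sum_a l_a\le n\le\sum_a u_a$. If this holds, choose any map $\tau:X\to V$ that respects the bounds, ignoring the domains. Temporarily allow each pair $(x,\tau(x))$ at cost $-\gamma$. Then $p=0$ is a potential. Use Proposition 2 to raise these $n$ costs, one at a time, to their true values, taking $+\infty$ for pairs outside the domains. Finally, compare the optimal cost with $H$. Each later deletion is one more application of Proposition 2. $\odot$

### 6.3. Size of the reduced lengths

Here, as in [12], reduced lengths may exceed $\gamma$. This does not affect priority queues based on comparisons. Buckets and radix heaps keep their usual bounds provided that the keys in the queue at any one time lie in a range of length $\gamma$. This can be arranged as follows.

In Theorem 1, arc lengths lie in $[-2\gamma,2\gamma]$ and the potential lies in $[-2|\Delta|\gamma,0]$. Every finite label in Dijkstra's algorithm is the reduced length of a simple path, so it lies in $[0,4|\Delta|\gamma]$. Cut this range into $O(|\Delta|)$ intervals of length $\gamma$. Keep in the queue only the nodes whose labels lie in the current interval, and keep the others in one doubly linked list per interval. When the queue is empty, restart it with the next nonempty list. Each node enters the queue at most once, and the lists cost $O(m'+|\Delta|)$ per search.

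In Corollary 2, the potential starts at 0. Each step raises it by at most $T$, which is the increase in the optimal cost. It therefore stays in $[0,2n\gamma]$, and the same device works with $O(n+d)$ intervals.

## 7. Conclusion

Filling every value to its upper bound turns the assignments of a costgcc into permutations of one another. Régin's filtering rule then follows from the decomposition of a permutation into cycles, and his time bound from a distance computation on $|\Delta|+1$ nodes. The proof covers arbitrary lower and upper bounds and costs of either sign. It needs no augmenting path theorem, no flow decomposition, no duality theorem and no preliminary filtering of the underlying gcc.

## References

1. R.K. Ahuja, T.L. Magnanti, and J.B. Orlin. *Network Flows.* Prentice Hall, 1993.
2. U. Brenner. A faster polynomial algorithm for the unbalanced Hitchcock transportation problem. *Operations Research Letters*, 36(4):408–413, 2008.
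3. Y. Caseau and F. Laburthe. Solving various weighted matching problems with constraints. In *Proceedings CP'97*, pages 17–31, 1997.
4. G. Claus, H. Cambazard, H. Apeloig, and P. Hoppenot. Arc-consistency with linear programming reduced costs (applied to stable set in chordal graphs). arXiv:2207.10325.
5. J. Edmonds and R.M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19(2):248–264, 1972.
6. D. Halpern and N. Shah. Fair division with subsidy. In *Proceedings SAGT 2019*, pages 374–389, 2019.
7. W.J. van Hoeve. A hyper-arc consistency algorithm for the soft alldifferent constraint. In *Proceedings CP 2004*. arXiv:cs/0407043.
8. W.J. van Hoeve, G. Pesant, and L.-M. Rousseau. On global warming (softening global constraints). arXiv:cs/0408023, 2004.
9. D.B. Johnson. Efficient algorithms for shortest paths in sparse networks. *Journal of the ACM*, 24(1):1–13, 1977.
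10. E. Lawler. *Combinatorial Optimization: Networks and Matroids.* Holt, Rinehart and Winston, 1976.
11. J-C. Régin. Generalized arc consistency for global cardinality constraint. In *Proceedings AAAI-96*, pages 209–215, 1996.
12. J-C. Régin. Cost-based arc consistency for global cardinality constraints. *Constraints*, 7:387–405, 2002.
13. R.T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17(3):497–510, 1966.
14. M. Schmied and J-C. Régin. Efficient implementation of the global cardinality constraint with costs. In *Proceedings CP 2024*, LIPIcs 307, article 27. arXiv:2502.02688.
15. M. Sellmann. An arc-consistency algorithm for the minimum weight all different constraint. In *Proceedings CP 2002*, pages 744–749, 2002.
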